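# Assessing good solutions in stochastic programs: exact limits of single and averaged replications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single and two-replication procedures of Bayraksan and Morton give asymptotically valid confidence intervals on the optimality gap of a fixed candidate solution. We ask whether this guarantee holds uniformly over candidates, as is needed when the candidate improves with the sample size. We consider regular problems: those with a polyhedral feasible region, a unique solution satisfying smoothness and nondegeneracy conditions, and uniformly square-integrable standardized cost differences. For this class we find the exact worst-case asymptotic coverage. It does not depend on the dimension, and the newsvendor problem attains it. For $\alpha<1/2$, averaging $k$ replications is uniformly valid at level $1-\alpha$ on every regular problem if and only if $k\ge 1+z_\alpha^2$. A nominal 95% single replication interval has worst-case coverage 83.9%, and repairing it requires the critical value 5.81 in place of 1.645. No scale-equivariant rule based on the same cost differences avoids this price. Two replications avoid it if each solution is also evaluated on the other sample.

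## 1. Introduction

Consider the stochastic program

$$z^*=\min_{x\in X}F(x),\qquad F(x)=Ef(x,\tilde\xi),\tag{SP}$$

with $X\subset\mathbb R^d$. Given i.i.d. copies $\tilde\xi^1,\dots,\tilde\xi^n$ of $\tilde\xi$, its sampled version is

$$z_n^*=\min_{x\in X}\bar f_n(x),\qquad \bar f_n(x)=\frac1n\sum_{j=1}^nf(x,\tilde\xi^j).\tag{SP$_n$}$$

Let $x_n^*$ be a measurable solution of (SP$_n$). The quality of a candidate $\hat x\in X$ is its optimality gap $\mu_{\hat x}=F(\hat x)-z^*$. Bayraksan and Morton [3] showed that solving one or two sampled problems yields an interval $[0,U_n(\hat x)]$ that contains $\mu_{\hat x}$ with asymptotic probability at least $1-\alpha$.

Their theorems hold $\hat x$ fixed as $n$ grows. A suboptimal candidate is then eventually much farther from the optimum than $x_n^*$ is. In applications, however, $\hat x$ usually solves another sampled problem, and the two distances are comparable. The relevant quantity is therefore

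$$\mathcal E_n=\sup_{\hat x\in X}P\big(U_n(\hat x)<\mu_{\hat x}\big),\tag{1}$$

with (SP) held fixed. It bounds the error probability for every method of producing $\hat x$ independently of the assessment sample.

We call (SP) *regular* if the following conditions hold.

**(A1)** $X$ is a polytope, $f(\cdot,\tilde\xi)$ is continuous on $X$ w.p.1, $E\sup_{x\in X}f^2(x,\tilde\xi)<\infty$, and (SP) has a unique solution $x^*$.

**(A2)** On a fixed ball about $x^*$, $f(\cdot,\tilde\xi)$ is Lipschitz with a square-integrable constant. It is strictly differentiable at $x^*$ w.p.1.

**(A3)** The vector $-E\nabla f(x^*,\tilde\xi)$ lies in the relative interior of the normal cone of $X$ at $x^*$. On the subspace $V$ parallel to the smallest face of $X$ containing $x^*$,
$$F(x^*+v)=z^*+\tfrac12v^\top Hv+o(|v|^2),$$
with $H$ positive definite. The projection $D(\tilde\xi)$ of $\nabla f(x^*,\tilde\xi)$ on $V$ has covariance $\Sigma\ne0$.

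**(A4)** Let $g_x=f(x,\tilde\xi)-f(x^*,\tilde\xi)-\mu_x$ and $\sigma_x^2=Eg_x^2$. The family $\{g_x^2/\sigma_x^2:\sigma_x>0\}$ is uniformly integrable.

Conditions (A2) and (A3) are the usual ones for asymptotic normality of $x_n^*$, and they imply $ED=0$. For convex $f(\cdot,\xi)$, strict differentiability is just differentiability, so kinks are allowed if they fall at $x^*$ with probability zero. Linear programs with finitely many scenarios are not regular. Condition (A4) makes the central limit theorem uniform. It holds, for example, if the Lipschitz condition extends to $X$ and $\sigma_x\ge c|x-x^*|$ for some $c>0$.

Section 2 reviews the procedures and earlier work. Section 3 finds the largest limiting value of (1) over regular problems. Section 4 deduces how many replications must be averaged. Section 5 proves a lower bound for rules that use one replication, and Section 6 shows that two replications escape it. Section 7 shows that curvature is needed and gives guidelines, and Section 8 concludes.

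## 2. Replication procedures

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\Phi(-z_\alpha)=\alpha$. Draw $k$ independent samples of size $n$, and let $x_n^{i*}$ solve the $i$th sampled problem. Write $G^i(\hat x)$ and $s_i$ for the sample mean and sample standard deviation of

$$f(\hat x,\tilde\xi^{ij})-f(x_n^{i*},\tilde\xi^{ij}),\qquad j=1,\dots,n.$$

**A$k$RP:**

*Input:* A candidate $\hat x$, integers $k$ and $n$, and a critical value $\zeta>0$.

*Output:* The interval $[0,U_n]$, where
$$U_n=\frac1k\sum_{i=1}^kG^i(\hat x)+\frac{\zeta}{\sqrt{kn}}\Big(\frac1k\sum_{i=1}^ks_i^2\Big)^{1/2}.\tag{2}$$

The cases $k=1$ and $k=2$ are the single replication procedure (SRP) and the averaged two-replication procedure (A2RP) of [3]. The independent two-replication procedure (I2RP) of [3] uses $U_n=G^1(\hat x)+\zeta s_2/\sqrt n$. The nominal critical value is $\zeta=z_\alpha$. Replacing it by a Student quantile that converges to $z_\alpha$ changes none of our limits.

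We also study a crossed variant, which requires further function evaluations but no further solution of (SP$_n$).

**C2RP:**

Choose $M\ge0$, run A2RP, and add $\tfrac M2\big[G^1(x_n^{2*})+G^2(x_n^{1*})\big]$ to $U_n$.

These procedures descend from the multiple replications procedure of Mak, Morton and Wood [11]. Bayraksan and Morton observed that SRP can undercover when $x_n^*$ falls near $\hat x$, and suggested averaging more replications. Their Example 3 in [3] fixes $n$ and varies the problem. Their sequential procedure [4] allows changing candidates by inflating the interval. Lam and Qian [10] stabilize the variance estimate by solving many resampled problems. Guigues, Juditsky and Nemirovski [9] obtain nonasymptotic bounds from known problem constants, and Takatsu and Kuchibhotla [14] construct uniformly valid confidence sets for the solution itself.

Statistically, (2) resembles a Wald bound near a point where the gradient of the target vanishes. Drton and Xiao [7] study Wald statistics at such a point, which corresponds here to the trivial case $\hat x=x^*$. Shi [13] and Bei and Navjeevan [5] study inference near such points. Limits involving Gaussian quadratic forms are familiar from this literature. To our knowledge, the exact worst case, the threshold $1+z_\alpha^2$ and the lower bound of Section 5 are new.

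## 3. Worst-case coverage

Associate with each procedure a quadratic form $A$ and a seminorm $B$ on $\mathbb R^k$:

| Procedure | $A(y)$ | $B(y)$ |
|---|---|---|
| A$k$RP | $\lvert y\rvert^2/k$ | $2\lvert y\rvert/k$ |
| I2RP | $y_1^2$ | $2\lvert y_2\rvert$ |
| C2RP | $\lvert y\rvert^2/2+M(y_1-y_2)^2$ | $\lvert y\rvert$ |

With $\mathbf 1=(1,\dots,1)$ and $Y\sim N(\theta\mathbf 1,I_k)$, define

$$p(\theta)=P\big(A(Y)+\zeta B(Y)<\theta^2\big),\qquad\beta=\sup_{\theta\in\mathbb R}p(\theta).\tag{3}$$

The event in (3) is a convex set that does not contain the mean of $Y$, so $\beta\le1/2$. Subtracting $\theta^2$ from both sides of its inequality and dividing by $\theta$ shows that, for each procedure,

$$\lim_{\theta\to\infty}p(\theta)=\Phi(-\zeta)\le\beta.\tag{4}$$

Two propositions precede the main theorem. The first collects standard expansions.

**Proposition 1.** *Assume (A1)–(A3), and let $Z_n=n^{-1/2}\sum_jD(\tilde\xi^j)$. Let $v_n\in V$ be random and bounded in probability, and put $x_n=x^*+v_n/\sqrt n$. Then:*

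*(i) $P(x_n^*-x^*\in V)\to1$ and $\sqrt n(x_n^*-x^*)=-H^{-1}Z_n+o_p(1)$;*

*(ii) $n\big(\bar f_n(x_n)-\bar f_n(x^*)\big)=Z_n^\top v_n+\frac12v_n^\top Hv_n+o_p(1)$;*

*(iii) $\frac1n\sum_j\big[\sqrt n\big(f(x_n,\tilde\xi^j)-f(x^*,\tilde\xi^j)\big)-D(\tilde\xi^j)^\top v_n\big]^2=o_p(1)$.*

*Proof.* Let $\omega_\delta(\xi)$ be the Lipschitz constant of $x\mapsto f(x,\xi)-\nabla f(x^*,\xi)^\top x$ on the ball of radius $\delta$ about $x^*$. Strict differentiability means that $\omega_\delta\to0$ as $\delta\downarrow0$. Dominated convergence then gives $E\omega_\delta^2\to0$. When $|x_n-x^*|\le\delta$, the expression in (iii) is at most $|v_n|^2\,n^{-1}\sum_j\omega_\delta^2(\tilde\xi^j)$. This proves (iii).

Let $x'$ be the projection of $x\in X$ on $x^*+V$. It belongs to $X$ if $x$ is close to $x^*$. By the relative interior condition, $E\nabla f(x^*,\tilde\xi)$ is orthogonal to $V$ and has positive inner product with every tangent direction outside $V$. By compactness, there is $c>0$ such that
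$$E\nabla f(x^*,\tilde\xi)^\top(x-x')\ge c|x-x'|\qquad(x\in X).$$
Choose $\delta$ small, with $E\omega_\delta<c/2$. By the strong law, w.p.1 for all large $n$,
$$\bar f_n(x)-\bar f_n(x')\ge\tfrac c4|x-x'|\qquad(x\in X,\ |x-x^*|\le\delta).$$
Since $x_n^*\to x^*$ w.p.1 [3, Proposition 1], eventually $x_n^*\in x^*+V$.

Within its face, $x^*$ is an interior minimizer. We can therefore use two results for criteria that are differentiable w.p.1 at the minimizer and locally Lipschitz with a square-integrable constant. First, a consistent sample minimizer has the expansion in (i) if the mean criterion has a nonsingular second-order expansion [15, Theorem 5.23]. Second, by [15, Lemma 19.31],
$$n\big[(\bar f_n-F)(x_n)-(\bar f_n-F)(x^*)\big]=Z_n^\top v_n+o_p(1).$$
Together with (A3), this gives (ii). □

The second proposition removes the dimension from the problem. Its proof uses the Ehrhard–Borell inequality [6, 8]. If $\gamma$ is standard Gaussian measure, $K$ and $L$ are nonempty open convex sets, and $a,b>0$ satisfy $a+b\ge1$ and $|a-b|\le1$, then

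$$\Phi^{-1}\big(\gamma(aK+bL)\big)\ge a\,\Phi^{-1}(\gamma(K))+b\,\Phi^{-1}(\gamma(L)).\tag{5}$$

The use of a tangent line in Step 2 follows Paouris and Valettas [12].

**Proposition 2.** *Let $A$ be a positive semidefinite quadratic form and $B$ a seminorm on $\mathbb R^k$. Suppose the function in (3) satisfies $p(\theta)\le\Phi(-\eta)$ for all $\theta$. Then for any $q_1,\dots,q_m>0$ and independent $Y_j\sim N(\theta_j\mathbf 1,I_k)$,*

$$P\Big(\sum_jq_j\big(A(Y_j)-\theta_j^2\big)+\zeta\Big(\sum_jq_j^2B(Y_j)^2\Big)^{1/2}<0\Big)\le\Phi(-\eta).\tag{6}$$

*Proof.* Deleting indices with $\theta_j=0$ enlarges the event, so assume all $\theta_j\neq0$. Replacing $A$ by $A+\varepsilon|\cdot|^2$ preserves the hypothesis, and the resulting events increase to the event in (6) as $\varepsilon\downarrow0$. We may thus assume that $A$ is positive definite. For $e\in[0,1]$, put
$$C_j(e)=A(Y_j)+\zeta eB(Y_j)-\theta_j^2,\qquad P_j(t,e)=P\big(C_j(e)<t\big).$$

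*Step 1: dilation.* Let $0<e\le1$ and
$$K=\{w:A(\theta_j\mathbf 1+w)+\zeta eB(\theta_j\mathbf 1+w)<\theta_j^2\}.$$
Then $\gamma(K)=P_j(0,e)$. By homogeneity of $A$ and $B$, $\gamma(K/e)=p(\theta_j/e)\le\Phi(-\eta)$. Applying (5) with $L=K$ and $a=b=1/(2e)$ gives

$$P_j(0,e)\le\Phi(-\eta e).\tag{7}$$

*Step 2: comparison with a normal variable.* Let $t>-\theta_j^2$ and write $Y_j=r\omega$ with $|\omega|=1$. The event $C_j(e)<t$ says that $r$ is below the positive root of
$$A(\omega)r^2+\zeta eB(\omega)r=\theta_j^2+t.$$
This root and its derivative in $t$ are positive and jointly continuous in $(\omega,t,e)$. Integrating in polar coordinates shows that $P_j$ and $\partial P_j/\partial t$ are positive and jointly continuous. In particular, (7) also holds at $e=0$.

By (5) with $a+b=1$, the function $t\mapsto\Phi^{-1}(P_j(t,e))$ is concave on $(-\theta_j^2,\infty)$. Its derivative $\lambda_j(e)$ at $t=0$ is positive and continuous in $e$. The tangent inequality and (7) give
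$$P_j(t,e)\le\Phi\big(\lambda_j(e)t-\eta e\big)\qquad(t\in\mathbb R).$$
Thus $C_j(e)$ stochastically dominates $(N_j+\eta e)/\lambda_j(e)$, where the $N_j$ are independent standard normals.

*Step 3: choice of weights.* For $\mathbf e\in[0,1]^m$, let $v(\mathbf e)$ have coordinates $q_j/\lambda_j(e_j)$. The map $\mathbf e\mapsto v(\mathbf e)/|v(\mathbf e)|$ is continuous from the cube into itself. By Brouwer's theorem it has a fixed point $\mathbf e$, and $|\mathbf e|=1$.

By the Cauchy–Schwarz inequality, the random variable in (6) is at least $\sum_jq_jC_j(e_j)$. By independence and Step 2, this sum stochastically dominates
$$\sum_j\frac{q_j}{\lambda_j(e_j)}(N_j+\eta e_j)=|v(\mathbf e)|\Big(\sum_je_jN_j+\eta\Big).$$
The last variable is negative with probability $\Phi(-\eta)$. □

**Theorem 1.** *Assume (A1)–(A4), and use A$k$RP, I2RP or C2RP with critical value $\zeta>0$.*

*(i) In every dimension, $\limsup_n\mathcal E_n\le\beta$.*

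*(ii) If $\dim V=1$, and in particular if $d=1$, then $\mathcal E_n\to\beta$. More precisely, identify $V$ with $\mathbb R$ and let $\hat x_n=x^*+\theta_n\sqrt{\Sigma}/(H\sqrt n)$ with $\theta_n\to\theta$. Then $P(U_n(\hat x_n)<\mu_{\hat x_n})\to p(\theta)$.*

*Proof.* Take any sequence $\hat x_n\in X$. Abbreviate $\mu_{\hat x_n}$ and $g_{\hat x_n}$ to $\mu_n$ and $g_n$, and put $\tau_n=\sqrt n\,\sigma_{\hat x_n}$. For (i), it suffices to show that every subsequence has a further subsequence along which the limiting error probability is at most $\beta$. We may therefore assume $\tau_n\to\tau\in[0,\infty]$.

Let $\operatorname{sd}_i$ denote sample standard deviation over the $i$th sample, which is a seminorm. Proposition 1 gives

$$\begin{aligned}
n\big(G^i(\hat x_n)-\mu_n\big)&=\textstyle\sum_jg_n(\tilde\xi^{ij})+\frac12Z_n^{i\top}H^{-1}Z_n^i+o_p(1),\\
\sqrt n\,s_i&=\operatorname{sd}_i\big(\sqrt n\,g_n+D^\top H^{-1}Z_n^i\big)+o_p(1),\\
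nG^i(x_n^{l*})&=\tfrac12(Z_n^i-Z_n^l)^\top H^{-1}(Z_n^i-Z_n^l)+o_p(1).
\end{aligned}\tag{8}$$

Suppose first that $\tau=\infty$. By (A4), the Lindeberg theorem and the weak law for triangular arrays apply. They show that the variables $n(G^i(\hat x_n)-\mu_n)/\tau_n$ converge to independent standard normals and that $\sqrt n\,s_i/\tau_n\to1$ in probability. The third line of (8) is $o_p(\tau_n)$. The error probability therefore tends to $\Phi(-\zeta)$, which is at most $\beta$ by (4).

Now suppose that $\tau<\infty$. The centered vectors $(\sqrt n\,g_n,D)$ have uniformly integrable squared norms. Along a subsequence their covariance matrices converge, say to $\Lambda\Lambda^\top$. The sample covariance matrices have the same limit in probability. The normalized sample sums converge in distribution to $\Lambda W^i$, where $W^1,\dots,W^k$ are independent standard normal vectors.

Let $b^\top$ be the first row of $\Lambda$, let $J$ consist of the other rows, and put $Q=J^\top H^{-1}J$. This matrix is positive semidefinite, and it is nonzero because $\Sigma\neq0$. The three lines of (8) converge jointly to
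$$b^\top W^i+\tfrac12W^{i\top}QW^i,\qquad|b+QW^i|,\qquad\tfrac12(W^i-W^l)^\top Q(W^i-W^l).$$
Substitution in the definition of $U_n$ shows that $2n(U_n-\mu_n)$ converges in distribution to a variable $S(b,Q)$, which is continuous in $Q$.

As a function of $(W^1,\dots,W^k)$, $S$ is a convex function plus a convex quadratic that is not affine. It is therefore not constant on any open set. A convex function with an interior maximum is locally constant, so $\{S=0\}$ lies in the boundary of the convex set $\{S\le0\}$. That boundary has measure zero. Hence the error probability tends to $P(S(b,Q)<0)$.

If $Q$ is positive definite, rotate coordinates so that $Q=\operatorname{diag}(q_j)$. Put $\theta_j=b_j/q_j$ and $Y_j=(\theta_j+W_j^i)_{i\le k}$. Completing the squares turns $S$ into the random variable in (6), so Proposition 2 gives $P(S<0)\le\beta$. For general $Q$, Fatou's lemma gives
$$P(S(b,Q)<0)\le\liminf_{\varepsilon\downarrow0}P\big(S(b,Q+\varepsilon I)<0\big)\le\beta.$$
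This proves (i).

For the candidates in (ii), (A2) gives $\sqrt n\,g_n\to\theta\sqrt\Sigma\,D/H$ in $L^2$. We may then take scalar $W^i$, with $Q=\Sigma/H$ and $b=Q\theta$. This yields $S=Q\,[A(Y)+\zeta B(Y)-\theta^2]$, so the error probability tends to $p(\theta)$. Taking the supremum over $\theta$ gives $\liminf_n\mathcal E_n\ge\beta$. □

Thus all regular problems in one variable are equally bad in the limit, and no regular problem is worse.

## 4. The number of replications

Write $\beta_k(\zeta)$ for the value of $\beta$ under A$k$RP. Let $R$ be the length of a $k$-dimensional normal vector with identity covariance and mean of length $\rho$. With $\rho=\sqrt k\,|\theta|$, the event in (3) is $R^2+2\zeta R<\rho^2$. Hence

$$\beta_k(\zeta)=\sup_{\rho>0}\pi(\rho),\qquad\pi(\rho)=P\big(R<r(\rho)\big),\qquad r(\rho)=\sqrt{\rho^2+\zeta^2}-\zeta.\tag{9}$$

**Theorem 2.** *Let $k\ge1$ and $\zeta>0$.*

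*(i) If $k\ge1+\zeta^2$, then $\beta_k(\zeta)=\Phi(-\zeta)$. Otherwise $\beta_k(\zeta)>\Phi(-\zeta)$.*

*(ii) We have $\beta_1(\zeta)=\Phi(r-\rho)-\Phi(-r-\rho)$, where $r=r(\rho)$ and $\rho$ is the unique positive root of $\rho\,r(\rho)=\operatorname{arsinh}(\rho/\zeta)$.*

*(iii) For fixed $k$, as $\zeta\to\infty$,*
$$\zeta^k\beta_k(\zeta)\to\frac{(k/e)^k}{2^{k/2}\,\Gamma(1+k/2)}.$$

*Proof.* Let $\omega$ be uniform on the unit sphere in $\mathbb R^k$. Put $m(t)=Ee^{t\omega_1}$, $a=m'/m$ and $v=a'$. Then $a(t)\ge0$ and $v(t)>0$ are the mean and variance of $\omega_1$ under exponential tilting by $t>0$.

Let $f_R$ be the density of $R$. For fixed $r$, the divergence theorem gives $\partial P(R<r)/\partial\rho=-f_R(r)\,a(r\rho)$. Since $r'(\rho)=\rho/(r+\zeta)$,

$$\pi'(\rho)=f_R(r)\Big[\frac{\rho}{r+\zeta}-a(r\rho)\Big].\tag{10}$$

The function $x\mapsto Ee^{x^\top\omega}=m(|x|)$ equals its own Laplacian. Thus $m''+(k-1)m'/t=m$, or
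$$a^2+(k-1)a/t=1-v.$$
This is the classical equation for ratios of Bessel functions; see Amos [1].

Take $t=r\rho$ and apply the increasing map $y\mapsto y^2+(k-1)y/t$, $y\geq 0$, to both terms in the bracket of (10). Using $\rho^2=(r+\zeta)^2-\zeta^2$, we find that $\pi'(\rho)$ has the sign of

$$\frac{k-1}{r(r+\zeta)}-\frac{\zeta^2}{(r+\zeta)^2}+v(r\rho).\tag{11}$$

If $k-1\ge\zeta^2$, then (11) is positive. So $\pi$ increases to its limit, which is $\Phi(-\zeta)$ by (4).

For the converse we use $v(t)=O(t^{-2})$ as $t\to\infty$. When $k=1$, $v=\cosh^{-2}t$. When $k\ge2$, the tilted density of $u=1-\omega_1$ is proportional to $e^{-tu}(u(2-u))^{(k-3)/2}$ on $(0,2)$, and its second moment is $O(t^{-2})$ by Laplace's method. Consequently $r^2$ times (11) tends to $k-1-\zeta^2$ as $\rho\to\infty$. If this number is negative, $\pi$ eventually decreases strictly to $\Phi(-\zeta)$. This proves (i).

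For $k=1$, we have $a=\tanh$ and $\operatorname{artanh}(\rho/(r+\zeta))=\operatorname{arsinh}(\rho/\zeta)$. So (10) has the sign of $\operatorname{arsinh}(\rho/\zeta)/\rho-r(\rho)$. This function decreases strictly from $1/\zeta$ to $-\infty$, which proves (ii).

For (iii), note that $\zeta r(\rho)\to\rho^2/2$ uniformly on bounded sets of $\rho$. Approximating the normal density on the ball of radius $r$ by its value at the center gives, uniformly on such sets,
$$\zeta^k\pi(\rho)\to\frac{(\rho^2/2)^ke^{-\rho^2/2}}{2^{k/2}\,\Gamma(1+k/2)}.$$
The limit is largest at $\rho^2=2k$. It remains to rule out large $\rho$. For $\rho\le\zeta$ we have $r\le\rho^2/(2\zeta)\le\rho/2$, so $\zeta^k\pi(\rho)\le C_k\rho^{2k}e^{-\rho^2/8}$ for a constant $C_k$. For $\rho\ge\zeta$ we have $\rho-r\ge(2-\sqrt2)\zeta$, so $\pi(\rho)\le\Phi(-(2-\sqrt2)\zeta)=o(\zeta^{-k})$. □

Theorems 1 and 2 give the threshold.

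**Corollary 1.** *Let $0<\alpha<1/2$ and $\zeta=z_\alpha$. If $k\ge1+z_\alpha^2$, then A$k$RP satisfies $\limsup_n\mathcal E_n\le\alpha$ on every regular problem. If $k<1+z_\alpha^2$, then $\lim_n\mathcal E_n>\alpha$ on every regular problem in one variable.*

Let $\zeta_k(\alpha)$ be the least $\zeta$ with $\beta_k(\zeta)\le\alpha$. It is the smallest critical value that makes A$k$RP uniformly valid on every regular problem. By Theorem 2(iii), for fixed $k$ it grows like $\alpha^{-1/k}$ as $\alpha\downarrow0$, whereas $z_\alpha$ grows like $\sqrt{2\log(1/\alpha)}$.

**Table 1.** Sharp constants for regular problems. The last two columns are rounded evaluations of Theorem 2(ii).

| $1-\alpha$ | $z_\alpha$ | Least valid $k$ | Worst-case SRP coverage | $\zeta_1(\alpha)$ |
|---|---|---|---|---|
| 0.90 | 1.282 | 3 | 0.805 | 2.82 |
| 0.95 | 1.645 | 4 | 0.839 | 5.81 |
| 0.99 | 2.326 | 7 | 0.881 | 29.3 |

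*Example 1.* The newsvendor instance of [3] has $f(x,\xi)=5x-15\min\{x,\xi\}$, $X=[0,10]$ and $\tilde\xi$ uniform on $[0,10]$. Here $x^*=20/3$, $H=3/2$ and $\Sigma=50$. The ratio $\sigma_x/|x-x^*|$ extends to a positive continuous function on $X$, so the problem is regular. For $\hat x_n=20/3+6.9/\sqrt n$, the coverage of the nominal 90% SRP interval tends to about $0.805$. This candidate is only about one and a half standard errors of $x_n^*$ from the optimum. □

The loss also occurs without adversarial candidates. Suppose the problem is regular, $d=1$, and $\hat x$ solves an independent copy of (SP$_n$). By Proposition 1(i) and Theorem 1(ii), the unconditional error probability of A$k$RP tends to $Ep(N)$, where $N$ is standard normal. By Fatou's lemma and the proof of Theorem 2(iii), this is at least a constant times $\zeta^{-k}$ for large $\zeta$. For fixed $k$ and $\zeta=z_\alpha$, it therefore exceeds $\alpha$ whenever $\alpha$ is small enough.

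Estimating the variance independently does not remove the loss either. For I2RP and $\zeta\ge1$,
$$p(1)\ge P\big(|Y_1|<\tfrac12\big)\,P\big(|Y_2|<\tfrac{3}{8\zeta}\big)\ge c/\zeta$$
for an absolute constant $c>0$. So I2RP is not uniformly valid for small $\alpha$.

## 5. A lower bound for one replication

The critical value $\zeta_1(\alpha)$ more than doubles the sampling-error term at each level in Table 1. One might hope to use it only when the data suggest that $\hat x$ is close to $x_n^*$, and to use $z_\alpha$ otherwise. We show that the data used by SRP do not permit this.

A *one-replication rule* reports $U_n=u_n(\Delta)$, where
$$\Delta=\big(f(\hat x,\tilde\xi^j)-f(x_n^*,\tilde\xi^j)\big)_{j\le n}.$$
We require that $u_n$ be measurable and that $u_n(c\Delta)=c\,u_n(\Delta)$ for $c>0$. The latter condition says that the rule does not depend on the unit of cost. Consider the problem

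$$X=[-1,1]\times[0,1],\qquad f(x,\xi)=\tfrac12x_1^2-\xi x_1+x_2,\qquad\tilde\xi\sim N(0,1).\tag{12}$$

It is regular: $x^*=0$, $V$ is the first axis, $H=\Sigma=1$, and $g_x/\sigma_x=\pm\tilde\xi$ whenever $\sigma_x>0$.

**Theorem 3.** *Let $\zeta>0$, and apply a one-replication rule to (12). Suppose that for every fixed $\hat x$ with $\hat x_1\ne0$,*

$$P\big(U_n>G^1(\hat x)+\zeta s_1/\sqrt n\big)\to0.\tag{13}$$

*Then $\liminf_n\mathcal E_n\ge\beta_1(\zeta)$. In particular, if $\limsup_n\mathcal E_n\le\alpha<1/2$, then $\zeta\ge\zeta_1(\alpha)$.*

*Proof.* We pass from fixed to moving candidates by averaging, as in the classical treatment of superefficiency [2].

Let $\bar\xi$ be the sample mean. Outside the event $|\bar\xi|>1$, whose probability tends to zero, $x_n^*=(\bar\xi,0)$. For $\hat x=(a,c)$, direct calculation gives
$$\Delta=y\,(t\mathbf 1+\epsilon),\qquad y=|a-\bar\xi|,\qquad t=\frac cy+\frac y2,$$
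where $\epsilon_j=-\operatorname{sign}(a-\bar\xi)(\tilde\xi^j-\bar\xi)$. The vector of normal residuals is symmetric and independent of $\bar\xi$. Hence $\epsilon$ is independent of $\bar\xi$, and its law does not depend on $\hat x$. Define
$$\nu_n(t)=P\big(u_n(t\mathbf 1+\epsilon)>t+\zeta\operatorname{sd}(\epsilon)/\sqrt n\big).$$
By homogeneity, the probability in (13) equals $E\nu_n(c/y+y/2)+o(1)$, uniformly in $\hat x$.

Fix $a\in(0,1]$ and average (13) over $c$ uniform on $(0,1)$. The average tends to zero by bounded convergence. Given $y$, the variable $t$ is uniform on $(y/2,\,y/2+1/y)$. Since $y\to a$ in probability, the law of $t$ converges in total variation to the uniform law on $(a/2,\,a/2+1/a)$. So the integral of $\nu_n$ over this interval tends to zero. Because $a$ is arbitrary and $0\le\nu_n\le1$,

$$\int_0^T\nu_n(t)\,dt\to0\qquad\text{for every }T<\infty.\tag{14}$$

Now take $\hat x_n=(\theta,c)/\sqrt n$, again with $c$ uniform on $(0,1)$. The variable $R=|\theta-\sqrt n\,\bar\xi|$ is positive w.p.1, and its law does not depend on $n$. Given $R$, the variable $t$ is uniform on an interval of length $1/R$ starting at $R/(2\sqrt n)$. By (14) and bounded convergence, $E\nu_n(t)\to0$. There are therefore constants $c_n\in(0,1)$ such that (13) holds along $\hat x_n=(\theta,c_n)/\sqrt n$.

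The second coordinate of the candidate adds the same amount to $G^1$ and to the gap, and it leaves $s_1$ unchanged. By Theorem 1(ii), SRP with critical value $\zeta$ thus fails along these candidates with probability tending to $p(\theta)$. With probability tending to one, $U_n$ is no larger than the SRP bound. Hence $\liminf_n\mathcal E_n\ge p(\theta)$ for every $\theta$. □

By Theorem 1, SRP with critical value $\zeta_1(\alpha)$ attains this lower bound.

## 6. Two replications with cross-evaluation

A2RP with the nominal critical value is not uniformly valid when $z_\alpha>1$. The second replication nevertheless supplies information that Theorem 3 withholds: it shows how much two sampled solutions differ in cost. C2RP uses this information.

**Theorem 4.** *For every $0<\alpha<1/2$ there is a finite $M$, depending only on $\alpha$, such that C2RP with $\zeta=z_\alpha$ satisfies $\limsup_n\mathcal E_n\le\alpha$ on every regular problem. For $\alpha=0.10$, the choice $M=1$ suffices. On each regular problem, the C2RP bound exceeds the A2RP bound by a term that is $O_p(1/n)$ and does not depend on $\hat x$.*

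*Proof.* The last statement follows from (8). For the others, by Theorem 1 it suffices to show that $p(\theta)\le\alpha$ for all $\theta$. By symmetry, take $\theta\ge0$. Put
$$z=z_\alpha,\quad h=\varphi(z)/\alpha,\quad\lambda=1+4M,\quad\rho=\sqrt2\,\theta,\quad w=\sqrt{\rho^2+z^2},\quad\delta=w-\rho.$$
The variables $N_1=(Y_1+Y_2)/\sqrt2$ and $N_2=(Y_1-Y_2)/\sqrt2$ are independent, with laws $N(\rho,1)$ and $N(0,1)$. The event in (3) is
$$N_1^2+\lambda N_2^2+2z\sqrt{N_1^2+N_2^2}<\rho^2,$$
and it implies $(|N_1|+z)^2<w^2-\lambda N_2^2$. We bound its probability in two ways.

First, the event implies $|N_1|<w-z$ and $|N_2|<\rho/\sqrt\lambda$. By independence and (9),

$$p(\theta)\le\big(2\Phi(\rho/\sqrt\lambda)-1\big)\,\beta_1(z).\tag{15}$$

Second, it implies $N_1-\rho<-z+\delta-\lambda N_2^2/(2w)$. Log-concavity of $\Phi$ gives $\Phi(-z+t)\le\alpha e^{ht}$ for all $t$. Conditioning on $N_2$, we obtain
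$$p(\theta)\le\alpha\,e^{h\delta}\,(1+h\lambda/w)^{-1/2}.$$
This is at most $\alpha$ if

$$w\,(e^{2h\delta}-1)/h\le\lambda.\tag{16}$$

Since $w=(z^2+\delta^2)/(2\delta)$, the left side of (16) increases with $\delta$. It therefore decreases with $\rho$. Its value at $\rho=0$ is $z(e^{2hz}-1)/h$, so any $\lambda$ at least this large suffices.

For $\alpha=0.10$ and $M=1$, we have $\lambda=5$, $h\approx1.755$ and, by Theorem 2(ii), $\beta_1(z)<0.2$. If $\rho\le1.5$, the first factor in (15) is below $0.5$, so $p(\theta)<0.1$. If $\rho\ge1.5$, the left side of (16) is at most its value at $1.5$, which is about $4.79<5$. □

For a fixed candidate with $\sigma_{\hat x}>0$, the added term is negligible relative to the sampling-error term. On regular problems, two replications thus give uniform validity with no first-order increase in width.

## 7. Further analysis and guidelines

The curvature condition in (A3) cannot simply be dropped, even for convex problems. The next example places a sequence of near ties, like those of [3, Example 3], inside a single problem.

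*Example 2.* Let $X=[-1,1]$, $\tilde\xi\sim N(0,1)$ and $f(x,\xi)=\ell(x)-\xi x$. Here $\ell$ is even and convex, with $\ell(0)=0$ and slope $2^{-j^2}$ on $(2^{-j-1},2^{-j})$ for $j\ge0$. All of (A1)–(A4) hold, except that $H=0$.

Take $\hat x=2^{-j}$ and $n=4^{j^2-j}$. Then $x_n^*=\hat x$ whenever $2^{-j}<\sqrt n\,\bar\xi<2^{j-1}$, and the probability of this event tends to $1/2$ as $j\to\infty$. If it occurs in all $k$ replications, every procedure of Section 2 reports $U_n=0<\mu_{\hat x}$. Thus $\limsup_n\mathcal E_n\ge2^{-k}$, whatever the values of $\zeta$ and $M$. □

For regular problems, the results give three ways to obtain a 90% interval that is asymptotically valid uniformly over candidates. With one sampled problem, use SRP with $\zeta_1(0.10)\approx2.82$. With two, use C2RP with $M=1$ and the usual critical value. With three, use A3RP unchanged. These guarantees do not say how large $n$ must be for a particular problem.

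## 8. Conclusions

On regular stochastic programs, the guarantee of [3] for averaged replications extends to all candidates exactly when $k\ge1+z_\alpha^2$. Below this threshold, the worst-case asymptotic loss is given by (9) and is attained on the newsvendor problem. With one replication, every scale-equivariant rule based on the observed cost differences must accept this loss or widen its interval. With two, a correction of order $1/n$ restores coverage. We have not determined the corresponding constants when strict complementarity fails or the optimal solution is not unique.

## References

1. Amos, D.E.: Computation of modified Bessel functions and their ratios. Math. Comp. **28**, 239–251 (1974)
2. Bahadur, R.R.: On Fisher's bound for asymptotic variances. Ann. Math. Stat. **35**, 1545–1552 (1964)
3. Bayraksan, G., Morton, D.P.: Assessing solution quality in stochastic programs. Math. Program. **108**, 495–514 (2006)
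4. Bayraksan, G., Morton, D.P.: A sequential sampling procedure for stochastic programming. Oper. Res. **59**, 898–913 (2011)
5. Bei, X., Navjeevan, M.: Inference under first-order degeneracy. arXiv:2602.07377 (2026)
6. Borell, C.: Inequalities of the Brunn–Minkowski type for Gaussian measures. Probab. Theory Relat. Fields **140**, 195–205 (2008)
7. Drton, M., Xiao, H.: Wald tests of singular hypotheses. Bernoulli **22**, 38–59 (2016)
8. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
9. Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. Optim. Methods Softw. **32**, 1033–1058 (2017)
10. Lam, H., Qian, H.: Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905 (2018)
11. Mak, W.K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
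12. Paouris, G., Valettas, P.: A Gaussian small deviation inequality for convex functions. Ann. Probab. **46**, 1441–1454 (2018)
13. Shi, X.: A nondegenerate Vuong test. Quant. Econ. **6**, 85–121 (2015)
14. Takatsu, K., Kuchibhotla, A.K.: Honest inference for stochastic optimization. arXiv:2501.07772 (2025)
15. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge, 1998
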